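# Random Routing in Finite-Buffer Acyclic Erasure Networks: Throughput Is Easy to Estimate, Latency Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Markov chain of an erasure network with finite buffers has exponentially many states, so its throughput and latency are usually estimated without an error guarantee. In this paper, we determine the complexity of estimating them for a single flow in a wired acyclic network under random routing with ideal link feedback. For the throughput, we give a randomized algorithm with relative error $\delta$ whose running time is polynomial in $1/\delta$ and the length of the binary description of the network. In contrast, even if all buffers hold one packet and all erasure probabilities are $1/2$, it is #P-hard to approximate the average packet delay within a factor $n^{1-\delta}$, where $n$ is the size of the network. It is also #P-hard to tell a congested node from a starving one. With buffer sizes given in binary, approximating the delay is PSPACE-complete. Hardness is under polynomial-time Turing reductions. We also prove that the iterative estimate of Torabkhani, Vellambi and Fekri converges to a unique solution on every such network.

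## I. Introduction

When an intermediate node has a finite buffer, a packet can be held up either by an erasure or by a full buffer at the next hop. The second effect couples all the nodes of a network. Hence, an exact analysis must track their joint occupancy, which is feasible only for small networks. A designer who wants to know the throughput, the latency, or the location of congestion has to rely on estimates.

Torabkhani, Vellambi and Fekri [1] proposed such estimates for general wired acyclic networks under random routing with feedback. They decouple the nodes, solve the resulting equations by iteration, and read off both the throughput and the average delay. Their evidence of accuracy is a simulation. They also leave open whether the equations have a solution, existence and uniqueness being known for line networks [2]. Similar decompositions have a long history in the theory of queues with blocking [3], [4], where optimization-based bounds have also been developed [5]. Coding in finite-buffer networks is studied in [6], but here we consider routing only.

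Hardness is known for richer models. Blocking probabilities in loss networks, where a call holds many links at once, are #P-complete to compute and hard to approximate [7]. Optimal control of multiclass queueing networks is complete for exponential time [8], and stationary distributions of constrained walks on infinite state spaces are uncomputable [9]. The model of [1] has none of these features. It has one class of packets, no control, no cycles and finitely many states. Moreover, as we show, a difference of one packet between two runs never grows.

This work asks whether any efficient method can deliver the estimates sought in [1] on all networks. The answer is positive for the throughput, however slowly the chain mixes and however large the buffers are. For the delay and the occupancies it is negative, under standard complexity assumptions. The reason is that a buffer can compare two exponentially small flows and fill up if the first is larger. This hardly affects the throughput, but it can determine the delay. The hard networks are specially constructed and have nodes of large degree, so they do not contradict the accuracy observed in [1].

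We adapt several known ideas: the fixed-point treatment of stable allocations [10], [11], the fact that monotone conservative maps are nonexpansive [12], subadditivity in monotone queueing systems [13], and separation of time scales [14]. Solving counting problems by nonlinear amplification of a small difference appears, in another setting, in [15].

This paper is organized as follows. Section II gives the model and the main theorems. Section III establishes monotonicity and settles the question left open in [1]. Section IV treats the throughput, and Section V treats the delay.

## II. Problem Statement and Network Model

A network is an acyclic directed graph $G(V,E)$ in which every node lies on a path from the source $s$ to the destination $d$. We put $n=|V|+|E|$. Link $e$ has a rational erasure probability $\varepsilon_e\in(0,1)$, and each intermediate node $v$ has a buffer of $m_v\ge1$ packets. The source always has packets and the destination always has room. The state $x$ lists the occupancies of the intermediate nodes. Throughout, $\bar a=1-a$, and $\|\cdot\|$ is the $\ell_1$ norm of a vector or signed measure.

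In the scheme of [1], a node first tries its outgoing links in random order. It then stores a random subset of the arriving packets, as large as its space permits. These two rules refer to each other, and we formalize them as follows.

In each epoch, link $e$ *works* with probability $\bar\varepsilon_e$, and every node draws uniform rankings of its outgoing and of its incoming links. All these *draws* are independent. An *outcome* is a set $U$ of working links, each carrying one packet, such that no intermediate node $v$ sends more than $x_v$ packets or ends with more than $m_v$. It is *consistent* if every working link $e=(u,v)\notin U$ satisfies at least one of the following.

- (a) $u\neq s$, and $u$ sends all its $x_u$ packets on links that it ranks before $e$.
- (b) $v\ne d$, $v$ ends the epoch full, and all packets it accepts arrive on links that it ranks before $e$.

By Proposition 1 below, these rules determine the next state. The empty state has a self-loop and can be reached from every state by letting one link work at a time. Hence, there is a unique steady state.

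The throughput $C$ is the steady-state mean number of packets delivered per epoch. Let $Q$ be the steady-state mean of $\|x\|$. Counting the packet in service at the source, Little's law gives the average packet delay

$$\mathcal D=(1+Q)/C,\tag{1}$$

and we take (1) as its definition.

**Theorem 1.** *There is a randomized algorithm that, given a network with all numbers in binary and $\delta\in(0,1)$, returns $\hat C$ with $|\hat C-C|\le\delta C$ with probability at least $3/4$. Its running time is polynomial in the input length and $1/\delta$.*

**Theorem 2.** *Fix $\delta\in(0,1)$, and consider networks with all $m_v=1$ and all $\varepsilon_e=1/2$. The following tasks are #P-hard under polynomial-time Turing reductions:*

1. *computing $\hat{\mathcal D}$ with $\mathcal D\le\hat{\mathcal D}\le n^{1-\delta}\mathcal D$;*
2. *deciding whether a given node is full with steady-state probability at least $0.99$ or at most $0.01$, given that one of these holds.*

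The exponent is the best possible. For unit buffers $1\le1+Q\le n$, so Theorem 1 gives a randomized approximation of $\mathcal D$ within a factor $O(n)$.

**Theorem 3.** *There is $c>0$ such that, for networks of input length $\ell$ with all $\varepsilon_e=1/2$ and buffer sizes in binary, approximating $\mathcal D$ within a factor $2^{\ell^c}$ is PSPACE-hard under polynomial-time Turing reductions. For arbitrary networks, $\mathcal D$ can be compared with a given rational number in polynomial space.*

We do not know whether PSPACE-hardness also holds for unit buffers.

## III. Understanding the Buffer Dynamics

### A. Monotonicity of the Buffer States

**Proposition 1.** *Fix the draws of an epoch. For every state $x$, a consistent outcome exists and can be found in polynomial time. All consistent outcomes give the same next state $x'$ and the same number $Y(x)$ of deliveries. Both are nondecreasing in $x$, and for any two states $x,z$,*

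$$\|x'-z'\|+|Y(x)-Y(z)|\le\|x-z\|.\tag{2}$$

*Proof.* Discard the links that do not work. For sets of links $O$ (offered) and $R$ (refused), put

$$y_v=\big(x_v-\#\{\text{outgoing links of $v$ outside }R\}\big)^+ .$$

Let $O'$ contain $(u,v)$ if $u=s$, or if fewer than $x_u$ links outside $R$ precede it at $u$. Let $R'$ contain $(u,v)$ if $v\ne d$ and at least $m_v-y_v$ links of $O$ precede it at $v$. The pair $(O',R')$ is nondecreasing in $(x,O,R)$. Iteration from $(\emptyset,\emptyset)$ therefore reaches the least fixed point within $2n$ steps, and this fixed point is nondecreasing in $x$.

At a fixed point, put $U=O\setminus R$. Node $v$ then sends on its first $x_v-y_v$ links outside $R$, and accepts on its first links in $O$ until it is full. Links outside $O$ satisfy (a), and links in $R$ satisfy (b). Thus $U$ is a consistent outcome, with

$$x'_v=\min\big\{m_v,\ y_v+\#\{\text{incoming links of $v$ in }O\}\big\}.\tag{3}$$

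Conversely, given a consistent $U$, let $O$ be the links for which (a) fails and $R$ those for which (b) holds. Then $U=O\setminus R$. At each sender, $O$ is an initial segment of the ranking, on which "outside $R$" and "in $U$" coincide. At each receiver, the complement of $R$ is an initial segment, on which "in $O$" and "in $U$" coincide. It follows that $y_v$ is the number of packets that $v$ keeps, and that $(O,R)$ is a fixed point.

Now take fixed points $(O,R)\subseteq(\tilde O,\tilde R)$ for states $x\le z$. By (3), $x'\le z'$. The second outcome delivers at least as many packets as the first, and admits at most as many from $s$. Conservation of packets gives (2) for this pair. Taking $z=x$ and $(O,R)$ least shows that $x'$ and $Y(x)$ are unique. For general $x,z$, compare both with their componentwise minimum. ∎

We write $X_t$ for the state after $t$ epochs and $Y_t$ for the total number of deliveries in those epochs. By induction, monotonicity and (2) hold for $(X_t,Y_t)$ when two runs share their draws.

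### B. Uniqueness of the Iterative Estimate

The estimate of [1] assigns an arrival rate $\varrho_e\in[0,1]$ and a blocking probability $q_e\in[0,1)$ to each link, and treats every intermediate node $v$ in isolation. In each epoch, outgoing link $e$ is usable with probability $\bar\varepsilon_e\bar q_e$, and incoming link $e$ brings a packet with probability $\varrho_e$, all independently. With $H$ usable links and $A$ arrivals, the occupancy $x$ first becomes $y=(x-H)^+$ and then $\min\{m_v,y+A\}$.

Let $H_e$ and $A_e$ be these counts with link $e$ left out. In the steady state of the isolated node, define for its outgoing and incoming links, respectively,

$$\varrho'_e=\bar\varepsilon_e\,\mathbb E\min\Big\{1,\frac{x}{1+H_e}\Big\},\qquad q'_e=\mathbb E\Big(1-\frac{m_v-y}{1+A_e}\Big)^+ .\tag{4}$$

Also set $\varrho'_e=\bar\varepsilon_e$ on links leaving $s$, and $q'_e=0$ on links entering $d$. The equations of [1] are $(\varrho',q')=(\varrho,q)$. Their iteration starts with $\varrho_e=\bar\varepsilon_e$ on the links leaving $s$ and all other values zero.

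**Theorem 4.** *On every network of Section II, these equations have exactly one solution, and the iteration converges to it.*

*Proof.* We may assume $\varrho_e\le\bar\varepsilon_e$. Each isolated node can then reach occupancy $0$ from anywhere, so its steady state is unique and continuous in the parameters. Also $q'_e<1$, because $y=A_e=0$ has positive probability. Under the natural coupling, increasing $(\varrho,q)$ increases $A$, $x$ and $y$ and decreases $H$. Hence, the map (4) is nondecreasing.

Define $q^{\max}<1$ by evaluating $q'$ backwards from $d$ with $\varrho=\bar\varepsilon$. The map preserves the box $[0,\bar\varepsilon]\times[0,q^{\max}]$, and the starting point lies below all its values. The iterates therefore increase to a solution $(\varrho,q)$, which lies below any other solution $(\tilde\varrho,\tilde q)$.

In any solution, all $\varrho_e$ are positive, by induction from $s$. Moreover, $\varrho_e\bar q_e$ is a flow, because each isolated node sends packets at the rate at which it stores them. Measured at $s$, the value of this flow is nonincreasing in $q$. Measured at $d$, it is nondecreasing in $\varrho$. Hence, $\varrho_e=\tilde\varrho_e$ on all links entering $d$.

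Suppose that the two solutions give different parameters to some node. Its two coupled chains can reach $(0,0)$ from anywhere. From there they can reach $(0,1)$, either by an arrival in the upper chain alone, or by a common arrival followed by a departure in the lower chain alone. So $(0,1)$ has positive steady-state probability, and (4) gives $\varrho_e<\tilde\varrho_e$ on every outgoing link of the node. Repeating this along a path to $d$ gives a contradiction. Thus all nodes have the same parameters in both solutions, and by (4) the solutions coincide. ∎

## IV. Estimation of the Throughput

In this section, we prove Theorem 1. The main tool says that a run which ends near its starting point measures the throughput, even if it is far from the steady state.

**Proposition 2.** *Start the network in any state $x$, and let $\tau\ge1$ be a stopping time of the draws with finite mean. Then*

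$$|C\,\mathbb E\tau-\mathbb EY_\tau|\le\mathbb E\|X_\tau-x\|.$$

*Proof.* Cut the draws into independent cycles by applying $\tau$ repeatedly. Run one copy of the network without interruption, and let $z_j$ be its state at the start of cycle $j$. Run a second copy that is reset to $x$ before each cycle, and let $\xi_j$ be its state at the end of cycle $j$. By (2), the deliveries of the two copies in cycle $j$ differ by at most

$$\|z_j-x\|-\|z_{j+1}-\xi_j\|\le\|z_j-x\|-\|z_{j+1}-x\|+\|\xi_j-x\|.$$

The first two terms on the right telescope and are bounded. Average over $j$ and apply the law of large numbers. ∎

Next, we show that buffer space beyond a polynomial amount hardly affects the throughput.

**Proposition 3.** *Let $\delta\in(0,1)$, and let $B$ be an even integer exceeding a sufficiently large absolute constant times $n^8/\delta^4$. If every $m_v$ is replaced by $\min\{m_v,B\}$, the new throughput $\tilde C$ satisfies $|\tilde C-C|\le\delta C$.*

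*Proof.* Let $k$ be a large constant times $n^3/\delta^2$, so that we may assume $B\ge n^2k^2$. Put $T=\lceil k/C\rceil$. Since $C\le n$, we have $k\le CT\le k+n$.

The map $x\mapsto\lfloor\mathbb E_xX_T\rfloor$ is nondecreasing on the finite lattice of states, so it has a fixed point $x$. Start there, and note that $\|\mathbb EX_T-x\|\le n$. Put

$$Z=(X_T-x,\ Y_T),\qquad w^2=\mathbb E\|Z-\mathbb EZ\|^2 .$$

Let $S_t$ count the packet moves in the first $t$ epochs, using the least fixed point of Proposition 1. The numbers of moves on the links decompose into paths that end at $d$ or at nodes whose occupancy has grown. The same is true of their expectations. Hence, $S_T\le n\|Z\|$ and $\mathbb ES_T\le n\|\mathbb EZ\|$. By Proposition 2,

$$\|\mathbb EZ\|\le n+(CT+n+w)\le2k+w.$$

The Efron–Stein inequality [16] bounds the variance of a function of independent variables by half the sum of the mean squared changes caused by resampling one variable. Resample the draws of epoch $t$, and let $s_t,s'_t\le n$ be the old and new numbers of moves in that epoch. By (2), $Z$ changes by at most $2(s_t+s_t')$. So the variances of the coordinates of $Z$ sum to at most $8n\,\mathbb ES_T$, and

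$$w^2\le8n^2\,\mathbb ES_T\le8n^3(2k+w).$$

Since $k\ge n^3$, we obtain

$$\mathbb E\|X_T-x\|\le n+w=O(\sqrt{n^3k}),\qquad\mathbb ES_T^2=O(n^2k^2).$$

Let $\tau$ be the smaller of $T$ and the first $t$ with $S_t\ge B/4$. Then $\Pr(\tau<T)=O(1/B)$, and always $\|X_\tau-x\|\le B$. Thus $\mathbb E\tau\ge T/2$ and $\mathbb E\|X_\tau-x\|=O(\sqrt{n^3k})$.

Define a state $\tilde x$ of the truncated network as follows. If $m_v\le B$ or $x_v\le B/2$, keep $x_v$. Otherwise, if $m_v-x_v\le B/2$, keep the number of free places. In the remaining case put $\tilde x_v=B/2$.

At every node, the numbers of packets in $x$ and $\tilde x$ are equal or both at least $B/2$. The same holds for the numbers of free places. Before time $\tau$, any such numbers that differ stay above $B/4\ge n$, so the two networks have the same consistent outcomes. Applying Proposition 2 to both gives

$$|C-\tilde C|\le\frac{2\,\mathbb E\|X_\tau-x\|}{\mathbb E\tau}=O\big(C\sqrt{n^3/k}\big),$$

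which is at most $\delta C$ by the choice of $k$. ∎

*Proof of Theorem 1.* Truncate the buffers at $B=O(n^8/\delta^4)$. Start from the empty state, and let $\tau$ be the first time at which $Y_\tau\ge k$, where now $k=\lceil(n+nB)/\delta\rceil$. Proposition 2 gives

$$|\tilde C\,\mathbb E\tau-k|\le n+nB\le\delta k.$$

It remains to estimate $\mathbb E\tau$. By monotonicity, $\Pr(\tau>i+j)\le\Pr(\tau>i)\Pr(\tau>j)$. Summing over $i,j\ge0$ gives $\mathbb E\tau^2\le2(\mathbb E\tau)^2$. Hence, the mean of $O(\delta^{-2})$ independent runs has relative error at most $\delta$ with probability $0.9$.

A run contains at most $n(k+n+nB)$ moves, but it may contain very many idle epochs. An epoch is idle exactly when all links from a nonempty node (or $s$) to a non-full node (or $d$) fail. Let $1-p$ be the probability of this event in the current state. We advance the clock by $1/p$, and sample the next epoch conditioned on not being idle. This replaces $\tau$ by a conditional expectation, which preserves its mean and does not increase its variance.

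All probabilities involved are rationals of polynomial length, and can be sampled with negligible error in polynomial time. The algorithm returns $k$ divided by the mean clock value. Rescaling $\delta$ by a constant completes the proof. ∎

## V. Estimation of the Average Packet Delay

In this section, we prove Theorems 2 and 3. We first show that networks with all $\varepsilon_e=1/2$ can imitate a simpler kind of system, and then compute with such systems.

### A. Probe Systems

A *probe system* has finitely many *cells*, where cell $i$ holds between $0$ and $M_i$ packets. It also has finitely many *operations*. Each has a sign, a positive dyadic rate, and a *route*, which is a sequence of lists of cells. Every cell occurs in routes of both signs.

Operations fire as independent Poisson processes. When one fires, a *probe* picks a cell uniformly and independently from each list, and visits these cells in order. A positive probe adds a packet to the first visited cell that is not full, and stops. A negative probe removes a packet from the first visited cell that is not empty, and stops. If there is no such cell, nothing happens.

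We write the generator as $\mathcal L=\mathcal L^++\mathcal L^-$, according to sign. Let $\sigma$ be the length of the binary description of the system. A law $\mu$ is *$\eta$-balanced* for a generator $\mathcal L$ if $\|\mu\mathcal L\|\le\eta$.

**Proposition 4.** *There are constants $c_0,c_1$ and numbers $\lambda_K\in[K^{-c_0},K^{c_0}]$ with the following property. Given a probe system, $\eta\in(0,1/2)$ and an integer $K\ge(\sigma+\log_2(1/\eta))^{c_1}$, one can construct a network with all $\varepsilon_e=1/2$, in time polynomial in its size, such that:*

1. *Cell $i$ is represented, at our choice, by one node with buffer $M_i$ or by $M_i$ nodes with unit buffers. There are at most $3K$ other intermediate nodes, all with unit buffers.*
2. *$1/4\le C\le1$.*
3. *The steady-state law of the cell contents is within $\eta$ of a law that is $\eta$-balanced for $\lambda_K\mathcal L^++\mathcal L^-$.*

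*Proof.* Let $\Gamma=2^{O(\sigma)}$ be a power of two exceeding the total rate, and let $J$ be an integer chosen below. The *positive logic* is built as follows.

- From an entry node, a binary tree leads a fair random walk to the route of each positive operation with probability equal to its rate divided by $\Gamma$, and to $d$ otherwise. One leaf per nonzero binary digit of these probabilities suffices.
- A list is a node with one outgoing link per member.
- A visit to cell $i$ is a chain of $J$ nodes, each linked to its successor on the route and to all nodes representing $i$.
- The end of each route leads to $d$.

The *negative logic* is built in the same way from the negative operations, with all links reversed and $s$ in place of $d$. Together they have $N=\sigma^{O(1)}J$ nodes. We add two *attenuators*,

$$s\to u_1\to\cdots\to u_K\to\text{positive entry},\qquad\text{negative entry}\to w_K\to\cdots\to w_1\to d,$$

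and all links $(u_i,d)$ and $(s,w_i)$.

Call the $u_i$ and the positive logic *light*, and call the $w_i$ and the negative logic *heavy*. Light nodes precede cells, and cells precede heavy nodes, so the network is acyclic. Every path from $s$ to $d$ uses $(s,u_1)$ or $(w_1,d)$. Also, $(s,u_1)$ carries a packet whenever it and $(u_1,d)$ both work. This proves part 2.

A *token* is a packet in a light node or a vacancy in a heavy node. Tokens are born only on $(s,u_1)$ and $(w_1,d)$. An *emission* is the passage of a token from an attenuator into the logic. The network is *at rest* when there are no tokens. An *excursion* runs from a state at rest to the next time $\tau\ge1$ at rest.

*Step 1: Emissions are rare.* In each epoch, the two outgoing links of $u_i$, or the two incoming links of $w_i$, define a coin. It shows *idle* if both links fail. It shows *go* if the first working link in the ranking is the one along the attenuator, and *kill* otherwise. Go and kill each have probability $3/8$.

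A packet at $u_i$ meets the coin of $u_i$. A vacancy at $w_i$, even one formed in the current epoch, meets the coin of $w_i$. By consistency, a token disappears on kill and can advance only on go.

Reveal the coins epoch by epoch, taking the heavy ones in the order $w_1,w_2,\dots$. Each coin is met by at most one token, whose identity is determined before the coin is revealed. A token is emitted only if its first $K$ non-idle coins show go. Identify tokens by their link and epoch of birth. Then a given token is emitted with probability at most $2^{-K}$, and two given tokens with probability at most $4^{-K}$. A token born in the first epoch of an excursion has no token ahead of it, and is emitted with probability exactly $2^{-K}$.

*Step 2: Excursions are short.* From any state, let the two birth links fail for $\lceil2\log_2(4K)\rceil$ epochs. Each token in an attenuator meets a coin in every epoch, so both attenuators are then free of tokens with probability at least $1/2$.

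The remaining tokens have at most $N^2$ moves left. Some token moves whenever the birth links fail and one suitable link works. We take a link from the last occupied light node to a light node or $d$, or else a link into the first vacant heavy node from a heavy node or $s$. Thus rest is reached within $O(\log K)+N^2$ epochs with probability at least $K^{-O(1)}8^{-N^2}$. Consequently,

$$\Pr(\tau>jW)\le2^{-j}\quad\text{for all }j\ge 1,\qquad\text{where }W=K^{O(1)}2^{O(N^2)}.$$

At most $4KW$ tokens are born in $2KW$ epochs. By Step 1, an excursion therefore satisfies

$$\Pr(\text{an emission})\le5KW2^{-K},\qquad\Pr(\text{two or more})\le\zeta:=17K^2W^24^{-K}.\tag{5}$$

Let $\alpha$ be the probability that the excursion has an emission and that the first epoch with one has only a light emission. Define $\beta$ likewise for heavy emissions. Until the first emission, the attenuators do not feel the rest of the network, so $\alpha$ and $\beta$ depend only on $K$. We may therefore bound them using a logic of constant size. For large $K$, Step 1 and (5) give

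$$2^{-K-2}\le\alpha,\beta\le K^{O(1)}2^{-K}.$$

Put $\lambda_K=\alpha/\beta$.

*Step 3: A single emission acts as a probe.* Suppose a packet is the only token in the logic. The negative logic is full and motionless, so no cell sends. The packet leaves each node on its first working link to a non-full node, which by symmetry is uniform among the links to non-full nodes. It thus follows the route of a random positive operation, passes full cells, and misses a non-full cell with probability at most $2^{-J}$ per visit.

Now suppose a vacancy is the only token in the logic. Let its node take a packet on its first working link from a nonempty node or $s$. If the sender is heavy, let it do the same within that epoch, and so on. This outcome is consistent, so by Proposition 1 it gives the correct next state. Hence, the vacancy performs the mirror image of the packet's walk.

These walks use draws that are independent of those causing the first emission. So if an excursion starts with cell contents $y$, the law of its final contents is the $y$-th row of $I+(\alpha\mathcal L^++\beta\mathcal L^-)/\Gamma$, up to an error of norm at most $2(\alpha+\beta)\sigma2^{-J}+2\zeta$.

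*Step 4: The steady state.* Let $\pi$ be the steady state, and let $\mu$ be the law of the cell contents under $\pi$ conditioned on rest. The conditioned law is invariant for the chain observed at its times of rest. By Step 3,

$$\|\mu(\lambda_K\mathcal L^++\mathcal L^-)\|\le\Gamma\big(2(1+\lambda_K)\sigma2^{-J}+2\zeta/\beta\big).\tag{6}$$

Kac's formula [17] states that $\pi(f)=\mathbb E\sum_{t<\tau}f(X_t)/\mathbb E\tau$ for an excursion started from the conditioned law. Let $f$ be a function of the cell contents with $|f|\le2$ and $\mu(f)=0$. Without an emission the cells do not change, and $\mathbb E[\tau;\text{no emission}]$ does not depend on their contents. Hence, by (5) and the Cauchy–Schwarz inequality,

$$|\pi(f)|\le2\,\mathbb E[\tau;\text{an emission}]=O\big(W\sqrt{KW2^{-K}}\big).\tag{7}$$

Take $J$ to be a large constant times $\sigma+\log K+\log(1/\eta)$. For large $c_1$, $N^2$ is a sufficiently small fraction of $K$, and both (6) and (7) are at most $\eta$. ∎

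### B. Amplifying a Small Difference

Consider a system with cells $1,\dots,L$ in which each cell $k$ has one positive and one negative operation. Their rates are $\gamma^ka_k$ and $\gamma^kb_k$, where $\gamma\le1/2$ and the *coefficients* $a_k,b_k$ may be any positive reals. Both routes pass through cells of smaller index and end at $k$.

Define laws $\nu_k$ recursively, taking the earlier cells to be independent with laws $\nu_1,\dots,\nu_{k-1}$. Let $A_k$ be $a_k$ times the probability that the positive probe reaches cell $k$, and define $B_k$ likewise from $b_k$ and the negative probe. Put $\nu_k(y)\propto(A_k/B_k)^y$ for $0\le y\le M_k$.

**Proposition 5.** *Suppose that $a_k,b_k,M_k\le\kappa$ and $\max\{A_k,B_k\}\ge1/\kappa$ for all $k$. Then every $\gamma^{L+1}$-balanced law $\mu$ is within $(27\kappa^4)^L\gamma$ of $\nu_1\otimes\cdots\otimes\nu_L$.*

*Proof.* Write $\mathcal L=\sum_k\gamma^k\mathcal L_k$. Let $\mu^k$ be the product of $\nu_1,\dots,\nu_k$ with the marginal of $\mu$ on the remaining cells. Put $e_k=\|\mu-\mu^k\|$, so that $e_0=0$.

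Let $\bar{\mathcal L}_k$ generate the birth–death chain on cell $k$ with rates $A_k$ and $B_k$. Its stationary law is $\nu_k$. It reaches the end favored by the larger rate in mean time at most $M_k^2/\max\{A_k,B_k\}\le\kappa^3$.

Let $\phi$ be a function of cells $k,\dots,L$ with $|\phi|\le1$, and let $\nu_k\phi$ be its average over cell $k$. Define $f$ as the expected integral of $\nu_k\phi-\phi$ along the birth–death chain until it reaches that end. Then $\bar{\mathcal L}_kf=\phi-\nu_k\phi$ and $|f|\le2\kappa^3$.

We have $\mathcal L_jf=0$ for $j<k$, and $|\mathcal L_jf|\le8\kappa^4$ for all $j$. Dividing the balance condition by $\gamma^k$ gives

$$|\mu(\mathcal L_kf)|\le2\kappa^3\gamma+16\kappa^4\gamma\le18\kappa^4\gamma.$$

By the definition of $A_k$ and $B_k$,

$$\mu(\phi-\nu_k\phi)=\mu(\bar{\mathcal L}_kf)=\mu^{k-1}(\mathcal L_kf)\le18\kappa^4\gamma+8\kappa^4e_{k-1}.$$

The supremum of the left side over $\phi$ is $\|\mu^{k-1}-\mu^k\|$. Hence, $e_k\le9\kappa^4e_{k-1}+18\kappa^4\gamma$, and the claim follows by induction. ∎

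We now build a *comparison test*. Take such a system with unit capacities, possibly with no cells. Fix a route that a positive probe passes with probability $p$ under the product law. Given coefficients $a,b$ and a tolerance $\rho\in(0,1)$, the test compares $r=ap/b$ with $1$.

Append cells $z_1,\dots,z_t$, where $t=\lceil\log_2(1/\rho)\rceil+4$. The last has capacity $M$ and the others have capacity $1$. The positive operation of $z_j$ has coefficient $a$, and follows the fixed route and then $z_1,\dots,z_j$. The negative operation has coefficient $b$, and visits $z_1,\dots,z_j$.

The ratio $r_j$ of the two averaged rates of $z_j$ satisfies

$$r_j=r\prod_{i<j}r_i,\qquad\text{so}\qquad r_j=r^{2^{j-1}}.$$

All $r_j$ lie on the same side of $1$, so the larger averaged rate is at least $2^{-t}\max\{ap,b\}$. If $r\ge1+\rho$ then $r_t\ge256$, and if $r\le1-\rho$ then $r_t\le1/256$.

Suppose that Proposition 4 is used to realize this generator, with the factor $\lambda_K$ included in the positive coefficients. By Proposition 5, we can choose $\gamma$ and $\eta$ so that the cell contents are within $1/(200M)$ of the product law. Their bit lengths are polynomial in the size of the data, $\log(1/\rho)$, $\log K$ and $\log M$. Using (1), we obtain:

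- If $r\ge1+\rho$, then $z_t$ is full with probability at least $0.99$, and $\mathcal D\ge M/2$.
- If $r\le1-\rho$, then $z_t$ is empty with probability at least $0.99$. Also $Q\le5K$, so $\mathcal D\le24K$.

An oracle for any of the three tasks claimed to be hard distinguishes these cases.

- For task 2 of Theorem 2, take $M=1$.
- For task 1, represent $z_t$ by $M=K^{\lceil3/\delta\rceil}$ unit nodes. Then $n=O(KM)$, so $24Kn^{1-\delta}=O(M/K)$, which is below $M/2$ for large $K$.
- For Theorem 3, use one node with buffer $M=2^{\lceil K^{c_2}\rceil}$, where $c_2>0$ is a small constant. Then $\ell=K^{O(1)}$, so the gap $M/(48K)$ exceeds $2^{\ell^c}$ for small $c$.

In each case $\log M$ is at most a small power of $K$. So the requirement on $K$ in Proposition 4 is met once $K$ exceeds a fixed polynomial in $\log(1/\rho)$ and the size of the remaining data.

Our first use of the test is to remove the unknown factor $\lambda_K$.

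**Proposition 6.** *Given any one of these three oracles, the construction of Proposition 4 can be carried out with $1$ in place of $\lambda_K$, for a larger constant $c_1$ and with polynomially many oracle calls.*

*Proof.* Let $\rho=\eta/(8\Gamma)$. Run the test with the empty route, nominal positive coefficient $1$ and negative coefficient $\theta$. The realized ratio is $r=\lambda_K/\theta$. Bisection with $O(\log(K/\rho))$ tests, all using the same $K$, finds a dyadic $\theta$ with $|\lambda_K/\theta-1|\le2\rho$.

Multiply the negative rates of the given system by $\theta$, and apply Proposition 4 with this $K$ and accuracy $\eta\min\{1,\theta\}/2$. Since

$$\lambda_K\mathcal L^++\theta\mathcal L^-=\theta\big(\mathcal L+(\lambda_K/\theta-1)\mathcal L^+\big),$$

the resulting law satisfies $\|\mu\mathcal L\|\le\eta/2+4\rho\Gamma=\eta$. ∎

### C. Networks with Unit Buffers

*Proof of Theorem 2.* Counting the independent sets of a graph, or equivalently the solutions of a monotone 2-CNF formula, is #P-complete [18]. Let a graph have $h$ vertices and $I$ independent sets.

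Give each vertex $v$ a cell of capacity $1$, whose two operations visit only that cell and have coefficients $1$ and $2^{\deg v}$. Under the product law, the contents $y_v$ are independent, and $y_v=0$ is $2^{\deg v}$ times as likely as $y_v=1$.

Consider the route that has one list $\{u,v\}$ for each edge $uv$. A positive probe passes it with probability

$$p=\mathbb E\prod_{uv}\frac{y_u+y_v}{2}.$$

The product vanishes unless the empty cells form an independent set $S$. In that case it equals $\prod_{v\in S}2^{-\deg v}$, which cancels the weight of $S$. Hence,

$$p=I/P,\qquad P=\prod_v\big(1+2^{\deg v}\big).$$

For an integer $0\le j\le2^h$, run the comparison test with $a=P$, $b=j+\frac12$ and $\rho=2^{-h-2}$, realized by Proposition 6. Then $r=I/(j+\frac12)$ and $|r-1|\ge\rho$, so the test decides whether $I>j$. Bisection finds $I$. All the networks used have polynomial size, unit buffers and erasure probabilities $1/2$. ∎

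### D. Networks with Large Buffers

Large buffers can hold slowly changing random bits, over which other buffers take averages. We use this to evaluate a quantified Boolean formula with a 3-CNF matrix, which is a PSPACE-complete problem [19].

*Counters.* A *counter* with parameter $M$ consists of a lower cell of capacity $M$ and an upper cell of capacity $M-1$. Probes act on it in three ways.

- An *up-step* is a positive probe visiting the lower and then the upper cell.
- A *down-step* is a negative probe visiting the upper and then the lower cell.
- A *read* is a positive probe visiting only the lower cell, on its way elsewhere.

The counter is *ordered* if its upper cell is empty or its lower cell is full. All three actions preserve this property, and any counter is ordered after $M$ down-steps. An ordered counter is described by its total content $y\in\{0,\dots,2M-1\}$, and its *bit* is $\mathbf 1\{y\ge M\}$. A read passes if the bit is $1$. Otherwise it is absorbed and increases $y$ by one.

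*Gates.* Each variable of the formula gets two *literal counters*, one for itself and one for its negation. Their bits need not be complementary. Further counters, called *gates* $1,\dots,L$, each have a list of inputs and a threshold $\theta_k$. In order, they are:

1. For each clause, a gate with its three literals as inputs and threshold $1/8$.
2. A chain of two-input gates with threshold $3/4$, forming the conjunction of the clauses.
3. Two gates for each variable, from the innermost outwards. The first has threshold $1/2$, and its inputs are the two literals and the previous gate. The second has the first as its only input, and has threshold $3/8$ for $\exists$ or $5/8$ for $\forall$. We say that the second gate *owns* the two literals.
4. A last gate, with the previous gate as input and threshold $1/2$.

We assign to each counter a Boolean function of the literal bits. A literal is assigned its own bit. For gate $k$, let $p_k$ be the mean of the functions of its inputs, further averaged over the four values of the bits it owns, if any. Put $F_k=\mathbf 1\{p_k>\theta_k\}$. Always $|p_k-\theta_k|\ge1/8$, and the input functions of gate $k$ do not depend on literals owned by earlier gates.

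In item 3, the first gate computes a majority. If $F$ is the function of the gate before it, the second gate has

$$p_k=\tfrac14\big(0+F(1,0)+F(0,1)+1\big),$$

where the arguments are the two owned bits. So this gate applies the correct quantifier. It follows that $F_{L-1}=F_L$ is constant and equals the truth value of the formula.

*Rates.* Pad the formula so that $L$ is large, and set

$$\Lambda=2^{L^2},\qquad T_k=\Lambda^{6k}\ \ (k<L),\qquad T_L=\Lambda^{8L},\qquad R_k=T_k/\Lambda^3.$$

Gate $k$ has parameter $M_k=\Lambda^{-k}T_k/32$. At rate $\Lambda^{-k}$, a probe reads a uniformly chosen input and, if it passes, makes an up-step at the gate. Down-steps occur at rate $\theta_k\Lambda^{-k}$.

A literal owned by gate $k$ has parameter $M_0=\Lambda^{6L}$, and makes up-steps and down-steps at rate $M_0^2/R_k$ each. The whole system has a description of polynomial length.

**Proposition 7.** *There is an absolute constant $c_3$ such that, from any state with all counters ordered and for all $t\ge(k+1)T_L$,*

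$$\mathbb E\big|y_k(t)-(2M_k-1)F_k(t)\big|\le e_kM_k,\qquad e_k=(c_3L)^k/\Lambda.$$

*Here $y_k(t)$ is the content of gate $k$, and $F_k(t)$ is $F_k$ evaluated at the literal bits at time $t$.*

*Proof.* We use induction on $k$ and work in the window $[t-T_k,t]$. A wrong bit at gate $j$ means an error of at least $M_j$. So at each time in the window, the bit of an earlier gate $j$ differs from $F_j$ with probability at most $e_{k-1}$.

First let $k<L$. At time $t-T_k-T_{L-1}$, start a *free copy* of each literal counter, with the same content, up-steps and down-steps, but no reads. Given their starting values, these copies are independent symmetric reflecting walks. One owned by gate $j$ has a uniform stationary law and relaxation time $O(R_j)$ [17], and $R_j\le T_{L-1}/\Lambda^3$. So, outside an event of probability $O(L/\Lambda)$, we may take them to be independent and stationary in the window. We need three facts about them.

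1. A literal differs from its free copy by at most the number of reads since the copy started. This number has mean at most $2T_{L-1}=2M_0/\Lambda^6$. The free copy is within $M_0/\Lambda$ of $M_0$ with probability $O(1/\Lambda)$. Hence, at each time, the two bits agree except with probability $O(1/\Lambda)$.
2. If the owner is $j>k$, then $R_j\ge\Lambda^3T_k$. The mean squared displacement of the free copy between a given time in the window and time $t$ is at most $2M_0^2T_k/R_j\le2M_0^2/\Lambda^3$. So its bits at these two times agree except with probability $O(1/\Lambda)$.
3. Freeze the bits in fact 2 at their values at time $t$. The mean of the input functions of gate $k$, minus $p_k$, is then a bounded centered function of the free copies owned by $k$. Its integral over a time $u$ has second moment $O(uR_k)$. Splitting the window into $\Lambda$ equal blocks shows that its running integral has expected maximum modulus $O(T_k/\Lambda)$.

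For $k=L$ the input function is constant, and these facts are not needed.

Let $\Xi(u)$ count the up-steps and absorbed reads at gate $k$, minus its down-steps, in the first $u$ time units of the window. Steps wasted at an end of the range are included. With $p_k(t)$ evaluated at the literal bits at time $t$, put

$$\Delta=\sup_{u\le T_k}\big|\Xi(u)-\Lambda^{-k}u\,(p_k(t)-\theta_k)\big|.$$

Up-steps occur at rate $\Lambda^{-k}$ times the mean input bit. By Doob's inequality, the martingale part of the up-steps and down-steps contributes $O(\sqrt{M_k})=O(M_k/\Lambda)$ to $\mathbb E\Delta$. Reads by later gates have rate at most $2\Lambda^{-k-1}$, and contribute $O(M_k/\Lambda)$. The induction hypothesis and facts 1–3 bound the remaining part. Together,

$$\mathbb E\Delta=O\big(M_k(e_{k-1}+L/\Lambda)\big).$$

Suppose that $F_k(t)=0$. The linear term then falls by at least $\Lambda^{-k}T_k/8=4M_k$ over the window. If the counter visits $0$ in the window, no down-step is wasted after its last visit, so $y_k(t)\le2\Delta$. Otherwise no down-step is wasted at all, and $y_k(t)\le2M_k-4M_k+\Delta\le\Delta$.

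Symmetrically, $F_k(t)=1$ implies $2M_k-1-y_k(t)\le2\Delta$. The claim follows for a large enough $c_3$. ∎

*Proof of Theorem 3.* By time $T_L$, a counter with parameter $M$ has had a Poisson number of down-steps with mean at least $4M$. So, from any initial state, all counters are then ordered except with probability $O(L/\Lambda)$. By Proposition 7, at time $T=(L+2)T_L$,

$$\mathbb E\big|y_L-(2M_L-1)F_L\big|=O(e_LM_L).\tag{8}$$

Realize the system by Proposition 6, with one node per cell, $\eta=1/(\Lambda T)$ and $K$ polynomial in $L$. An $\eta$-balanced law satisfies $\|\mu e^{T\mathcal L}-\mu\|\le\eta T=1/\Lambda$. Hence, (8) also holds in the steady state of the network.

The nodes outside gate $L$ hold $O(LM_0+K)$ packets. This is $O(e_LM_L)$, because $M_L=\Lambda^{7L}/32$. Since $1/4\le C\le1$, we get $\mathcal D\ge M_L$ if the formula is true, and $\mathcal D=O(e_LM_L)$ if it is false. Here $e_L\le2^{-L^2/2}$ and $\ell$ is polynomial in $L$. For small $c$, an approximation within $2^{\ell^c}$ therefore decides the formula.

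For the upper bound, consider any network. Its transition matrix has exponential dimension. Each entry, and the mean number of deliveries from each state, can be computed in polynomial space by enumerating the draws. By Cramer's rule, comparing (1) with a rational number reduces to the sign of an integer combination of determinants of exponential size. Determinants can be computed in space polylogarithmic in their size [20], so polynomial space suffices. ∎
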